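# Learning Deep Analytic Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which norm-bounded neural networks can be learned efficiently under an arbitrary distribution of bounded data. Fix the depth and a bound on the spectral norms of the weights, and leave the widths and hidden biases unrestricted. Suppose the activation is analytic with bounded derivative in a strip, as are the sigmoid, tanh, softplus, SiLU and GELU. We show that the class is then agnostically learnable to accuracy $\varepsilon$ in time linear in the input dimension and polynomial in $1/\varepsilon$. The same holds under $\ell_1$ bounds on the rows, where earlier guarantees for two or more hidden sigmoid layers were quasi-polynomial. Next, under spectral bounds, we obtain the nearly optimal excess risk $N^{-1/2+\eta}$ from $N$ samples in polynomial time, for every $\eta>0$. Finally, for every other Lipschitz activation, even a single neuron has no polynomial statistical query learner. In that model, analyticity is therefore the exact condition for efficient learning.

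## 1 Introduction

Bounds on the weights are a standard way to control the capacity of large neural networks. They can make empirical risk minimization generalize, but they leave it non-convex. Some restriction of this kind is also needed for computational reasons: under cryptographic assumptions, even one sigmoid neuron cannot be learned agnostically in time polynomial in its norm [22].

We therefore treat the depth and the norm bound as constants, and let the input dimension, the widths and the accuracy vary. This regime raises two questions.

1. For which activations are such networks learnable in polynomial time, with no assumption on the distribution? In particular, are deep sigmoid networks learnable in this sense?
2. Does an efficient learner need substantially more samples than an inefficient one?

For the first question, we prove that analyticity in a strip is sufficient at every depth, and that it is necessary for statistical query algorithms. For the second, we show that under spectral bounds, polynomial time costs only an arbitrarily small power of the sample size. Our learners are improper, meaning that their output need not be a network.

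### 1.1 Related work

The closest work embeds networks in a reproducing kernel Hilbert space. Shalev-Shwartz, Shamir and Sridharan [22] learn one sigmoid neuron in polynomial time, using the same kernel as we do. Zhang, Lee and Jordan [28] treat deep networks with $\ell_1$-bounded rows. They need a convergent majorant of the Taylor series of the activation, which covers the error function but not the sigmoid at general norms.

For $L$ hidden sigmoid layers, composing polynomial approximations gives time $\exp(O(\log^L(1/\varepsilon)))$ [12, 13]; see also [17]. Polynomial time is known under eigenvalue decay [13]. It is also known for one sigmoid layer followed by a monotone unit, when the model is well specified [14]. Random networks are treated in [10]. To our knowledge, distribution-free agnostic learning of two hidden sigmoid layers in polynomial time was open.

Spectral bounds alone are less well understood, even statistically. The bounds of [4, 18, 29] involve a second matrix norm. Vardi, Shamir and Srebro [26] show that spectral bounds do not give width-independent sample complexity for the ReLU. They also show that such bounds suffice for deep monomial networks, and for one hidden layer when the Taylor series converges absolutely on the whole range of the pre-activations. Lemma 1(i) below is an operator form of the tensor estimate behind their results.

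Our converse uses the parity lower bound of [6, 15]. Parities were embedded in a ReLU in [12]. Polynomial approximability was linked to agnostic statistical query complexity, for fixed marginals, in [8, 11].

We borrow several further techniques:

- learning a Hilbert–Schmidt ball from rank-one data by computing in the span of the sample [1, 24];
- truncating a series in an auxiliary complex variable [5] (see [23] for a different way to avoid logarithmic losses when composing approximations);
- covering a Hilbert ball by perceptron updates [27];
- expanding activations around coarse estimates of their inputs [9];
- exploiting the fact that few neurons are active on each input [2, 16];
- adding the predictions of parameter-free online learners [7, 20].

## 2 Motivation

### 2.1 Spectrally Normalized Networks

Spectral normalization [19] controls the Lipschitz constant of a network without limiting its width. A square matrix of size $m$ and spectral norm one can have Frobenius norm and row $\ell_1$ norms equal to $\sqrt m$. The running times of the kernel methods above grow at least exponentially with the row norms, so those guarantees are not polynomial for wide spectrally normalized networks.

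### 2.2 The Choice of Activation

Activations that look alike on the real line can behave differently in the complex plane. The error function is entire, whereas tanh has poles at $\pm i\pi/2$. Softplus is analytic, whereas ELU is not. Proofs based on a single Taylor series are sensitive to both distinctions. We show that only the second matters for polynomial learnability.

## 3 Problem Statement and Main Result

Examples $(x,y)$ are drawn independently from an unknown distribution. The input $x$ lies in the Euclidean unit ball of $\mathbb R^d$, and $y\in[-1,1]$. The risk of a predictor is $\mathcal L(f)=\mathbb E(f(x)-y)^2$. Running time counts arithmetic operations and comparisons.

**Definition 1 (Networks).** Let $p\in\{2,\infty\}$, with dual exponent $p'$, and let $L,B\ge1$. The class $\mathcal N_p=\mathcal N_p(\sigma,L,B)$ consists of the functions
$$f(x)=\langle u,o_L(x)\rangle+b,\qquad o_0(x)=x,\qquad o_l(x)=\sigma(W_lo_{l-1}(x)+b_l),$$
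such that
$$\|W_1\|_{2\to p}\le B,\qquad \|W_l\|_{p\to p}\le B\ \ (l\ge2),\qquad \|u\|_{p'}\le B,\qquad |f(0)|\le B.$$
The widths and hidden biases are arbitrary.

The case $p=2$ bounds spectral norms. The case $p=\infty$ bounds the Euclidean norms of the rows in the first layer and the $\ell_1$ norms of the rows in later layers.

**Definition 2 (Strip-analytic).** An activation $\sigma:\mathbb R\to\mathbb R$ is *strip-analytic* if, for some $\rho\in(0,1]$ and $\lambda\ge1$, it extends holomorphically to $\{|\operatorname{Im}\zeta|<\rho\}$ with $|\sigma'|\le\lambda$ there.

The sigmoid, tanh, softplus, SiLU, GELU and sine are strip-analytic. The ReLU, ELU and softsign are not.

Our main result is that for every strip-analytic $\sigma$ and all fixed $L$, $B$ and $\eta>0$, a predictor $\widehat f_N$ computable from $N$ examples in time $\mathrm{poly}(N,d)$ satisfies
$$\mathbb E\,\mathcal L(\widehat f_N)\le\inf_{f\in\mathcal N_2}\mathcal L(f)+O(N^{-1/2+\eta}).$$
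The implied constant does not depend on the dimension, the widths or the distribution.

## 4 Learnability Theorems

We first put networks in a normal form. We then state the theorems and the approximation lemmas behind them. Proofs are in Section 6.

### 4.1 Preliminaries

**Normal form.** For strip-analytic $\sigma$, set
$$R=B(\lambda B)^L,\qquad \kappa=(\lambda B)^L/\rho,\qquad D=\lceil16\kappa\ln(1280L\kappa^2)\rceil,\qquad \alpha=3(2D)^L.$$
Given $f\in\mathcal N_p$, let $c_{l,j}$ be the input to neuron $(l,j)$ at $x=0$. Define
$$h^l(x)=\frac{o_l(x)-o_l(0)}{(\lambda B)^l},\qquad \phi_{l,j}(t)=\frac{\sigma(c_{l,j}+B(\lambda B)^{l-1}t)-\sigma(c_{l,j})}{(\lambda B)^l}.$$
Divide $u$ and each $W_l$ by $B$, keeping their names. Then $f=f(0)+Rg$, where
$$h^0=x,\qquad t^l=W_lh^{l-1},\qquad h^l_j=\phi_{l,j}(t^l_j),\qquad g=\langle u,h^L\rangle. \tag{1}$$
All weight norms are now at most one. Each $\phi_{l,j}$ vanishes at zero and satisfies $|\phi_{l,j}'|\le1$ on $\{|\operatorname{Im}t|<1/\kappa\}$. In particular, $\|t^l\|_p\le1$ and $\|h^l\|_p\le1$.

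**The kernel.** Let $\mathcal H$ be the reproducing kernel Hilbert space on the unit ball with kernel
$$K(x,x')=\frac1{2-\langle x,x'\rangle}=\sum_{k\ge0}2^{-k-1}\langle x^{\otimes k},x'^{\otimes k}\rangle\in(0,1].$$
The function $x\mapsto\langle A,x^{\otimes k}\rangle$ has norm at most $2^{(k+1)/2}\|A\|$ in $\mathcal H$, where $\|A\|$ is the Hilbert–Schmidt norm.

**Polynomials.** Let $E$ be a real separable Hilbert space. A polynomial $P:E\to\mathbb R^m$ is specified by finitely many bounded operators $A_k:E^{\otimes k}\to\mathbb R^m$ on the Hilbert tensor powers. We put
$$P(\xi)=\sum_kA_k\xi^{\otimes k},\qquad [P]_p=\sum_k3^k\|A_k\|_{2\to p},$$
and omit the subscript when $m=1$. The coordinatewise product $P\circ Q$ is specified by taking tensor products of corresponding rows. Applying a matrix multiplies this norm by at most the relevant operator norm. Also, $[P]_\infty\le[P]_2$.

**Lemma 1.**

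(i) $[P\circ Q]_p\le[P]_p[Q]_\infty$.

(ii) Let $E=\mathbb R^d\oplus E'$, let $P$ be scalar, and let $a\in E'$ have norm at most one. Then $\|P(\cdot\oplus a)\|_{\mathcal H}\le2[P]$.

### 4.2 Efficient Learnability and Its Converse

Algorithm 1 in Section 5 has one integer parameter $r\ge0$. We denote its output by $\widehat f_N$.

**Theorem 1 (Polynomial Time).** *Let $\sigma$ be strip-analytic, $p\in\{2,\infty\}$ and $\varepsilon\in(0,1)$. There is an absolute constant $C$ such that, for $N\ge(CR/\varepsilon)^{3\alpha}$, Algorithm 1 with $r=0$ satisfies*
$$\mathbb E\,\mathcal L(\widehat f_N)\le\inf_{f\in\mathcal N_p}\mathcal L(f)+\varepsilon.$$
*Its running time is $O(N^2d)$.*

**Theorem 2 (Nearly Optimal Rate).** *Let $\sigma$ be strip-analytic and $\eta\in(0,1/2)$. There are $r$ and $C$, depending only on $\rho,\lambda,L,B,\eta$, such that for all $N\ge1$ Algorithm 1 satisfies*
$$\mathbb E\,\mathcal L(\widehat f_N)\le\inf_{f\in\mathcal N_2}\mathcal L(f)+CN^{-1/2+\eta}.$$
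*It computes each prediction in time at most $C(N^2d+N^{r+2})$.*

A *statistical query* of tolerance $\nu$ specifies a function of $(x,y)$ with values in $[-1,1]$, and receives its expectation up to an adversarial error $\nu$. A statistical query learner sees labels only through such queries. It may also draw unlabeled inputs.

We call the learner *polynomial* if there is $c\ge1$ with the following property. For all $d$ and $\varepsilon\in(0,1/2]$, it makes at most $(d/\varepsilon)^c$ queries of tolerance $(d/\varepsilon)^{-c}$. For every distribution, it attains excess risk at most $\varepsilon$ with probability at least $1/2$.

**Theorem 3 (Characterization).** *Let $\sigma$ be Lipschitz and $p\in\{2,\infty\}$. The following are equivalent.*

1. *$\sigma$ is strip-analytic.*
2. *For all $L,B\ge1$, the class $\mathcal N_p(\sigma,L,B)$ has a polynomial statistical query learner.*
3. *The class of neurons $x\mapsto u(\sigma(\langle w,x\rangle+b)-\sigma(b))$, with $|u|\le1$, $\|w\|_2\le1$ and $b\in\mathbb R$, has a polynomial statistical query learner.*

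**Remark 1.** The exponent $1/2$ cannot be improved for nonconstant $\sigma$, regardless of computation. Pick $b$ with $\sigma'(b)\ne0$. A chain of single neurons computes $\psi(\langle w,x\rangle)$, where $\psi(0)=0$ and $\psi'(0)=\sigma'(b)^L$. Let $x$ be uniform on the standard basis, let $w\in\{\pm d^{-1/2}\}^d$, and let $y=\pm1$ have conditional mean $\psi(\langle w,x\rangle)$.

Flipping one sign of $w$ changes the regression function by $\Theta(d^{-2})$ in squared $L^2$ distance. It changes the sample law by $O(N/d^2)$ in Kullback–Leibler divergence. When $d$ is a large constant times $\sqrt N$, Assouad's lemma gives excess risk $\Omega(N^{-1/2})$.

**Remark 2.** The exponents $\alpha$ and $r$ are large, and we do not claim that the algorithms are practical. The converse is unconditional, but it concerns statistical query algorithms only.

### 4.3 Approximation in the Kernel Space

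Approximating every activation to accuracy $\varepsilon$ produces a polynomial of degree $\log^L(1/\varepsilon)$. We instead approximate to constant accuracy and attach powers of a variable $z$ to the successive corrections. We then truncate once, at the output of the network.

**Lemma 2 (Global Approximation).** *Let $\varepsilon\in(0,1)$. The function $g$ in (1), and every coordinate $t^l_j$, is within $\varepsilon$ on the unit ball of some $q\in\mathcal H$ with $\|q\|_{\mathcal H}\le2(8/\varepsilon)^\alpha$.*

To reduce the exponent, we use different kernel functions on different parts of the data. Fix a *pool* of inputs $x_1,\dots,x_{N+1}$. A *cell of order $r$* is a set
$$I=\{i:\lfloor rK(x_i,x_{i_k})\rfloor=n_k\text{ for }k=1,\dots,r\}.$$
Here $i_1,\dots,i_r$ are pool indices, called *landmarks*, and $n_k\in\{0,\dots,r\}$. We list the cells with repetitions, so there are $M=((N+1)(r+1))^r$ of them. For $r=0$, the only cell is the whole pool.

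We call $f$ *$(r,U,\beta)$-representable* if for every pool there are $q_I\in\mathcal H$ such that
$$\max_i\Big|f(x_i)-\sum_{I\ni i}q_I(x_i)\Big|\le\beta,\qquad \sum_I\|q_I\|_{\mathcal H}\sqrt{|I|}\le U\sqrt N. \tag{2}$$

**Lemma 3 (Local Approximation).** *For each $\eta\in(0,1/2)$ there are $r$ and $C$, depending only on $\rho,\lambda,L,B,\eta$, such that for all $N$, every $f\in\mathcal N_2$ is $(r,CN^{\eta/2},2R/N)$-representable.*

## 5 The Learning Algorithm

The cells used in (2) depend on the unknown network. We therefore run a learner on every cell and add their predictions. This is affordable statistically because a cell with $q_I=0$ contributes almost no regret.

We use the following result of Orabona and Pál [20]. Given $e>0$ and vectors $\theta_1,\theta_2,\dots$ of norm at most one in a Hilbert space, the *coin-betting learner with endowment $e$* plays
$$w_t=\frac1t\Big(e+\sum_{i<t}\langle\theta_i,w_i\rangle\Big)\sum_{i<t}\theta_i.$$
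For all $T$ and $q$, it guarantees
$$\sum_{t\le T}\langle\theta_t,q-w_t\rangle\le e+\|q\|\sqrt{T\ln(1+24T^2\|q\|^2/e^2)}. \tag{3}$$

Let $\ell(v,y)$ equal $(v-y)^2$ when $|v-y|\le2$, and $4|v-y|-4$ otherwise. This loss is convex and $4$-Lipschitz in $v$. Writing $\operatorname{clip}$ for projection onto $[-1,1]$, we have
$$(\operatorname{clip}(v)-y)^2\le\ell(v,y)\le(v-y)^2. \tag{4}$$

> **Algorithm 1: Kernel Learning on Cells**
>
> **Input:** Examples $(x_t,y_t)_{t=1}^N$, a test input $x_{N+1}$, and $r$.
>
> **Compute:** The $M$ cells of order $r$. Give each a coin-betting learner in $\mathcal H$ with endowment $1/M$.
>
> **For** $t=1,\dots,N$: Let $w_{I,t}$ be the current vector of the learner on $I$, and set $G_t(i)=\sum_{I\ni i}w_{I,t}(x_i)$. Send $\theta_t=-\frac14\ell'(G_t(t),y_t)K(\cdot,x_t)$ to the learners whose cells contain $t$.
>
> **Output:** $\widehat f_N(x_{N+1})=\operatorname{clip}\big(\frac1N\sum_{t=1}^NG_t(N+1)\big)$.

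Every iterate lies in the span of the functions $K(\cdot,x_t)$ and is stored as $N$ coefficients. The running time is therefore $O(N^2d+(r+1)MN^2)$.

**Lemma 4.** *If $f$ is $(r,U,\beta)$-representable, then*
$$\mathbb E\,\mathcal L(\widehat f_N)\le\mathcal L(f)+4\beta+\frac4N+4U\sqrt{\frac{\ln(1+24N^3M^2U^2)}N}.$$

*Proof.* Fix the pool and take $q_I$ from (2), with $q_I=0$ on empty cells. Then $\|q_I\|_{\mathcal H}\le U\sqrt N$ for every $I$. By convexity and the Lipschitz bound,
$$\sum_{t=1}^N\big(\ell(G_t(t),y_t)-\ell(f(x_t),y_t)\big)\le4N\beta+4\sum_I\sum_{t\in I,\ t\le N}\langle\theta_t,q_I-w_{I,t}\rangle.$$
By (3) and (2), the double sum is at most $1+U\sqrt{N\ln(1+24N^3M^2U^2)}$.

Now let the test example be an independent draw. Exchanging examples $t$ and $N+1$ only relabels the cells, and it does not affect the first $t-1$ updates. Hence
$$\mathbb E\,\ell(G_t(t),y_t)=\mathbb E\,\ell(G_t(N+1),y_{N+1}).$$
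Average over $t$, and apply Jensen's inequality and (4). ∎

## 6 Proofs of Formal Results

We use two classical facts due to Bernstein [25]. Let $\mathcal E_s$ be the filled ellipse with foci $\pm1$ and semi-axes $\cosh s$ and $\sinh s$.

- **(B1)** If a function is holomorphic near $\mathcal E_s$ and bounded by one on it, its Chebyshev coefficients satisfy $|a_n|\le2e^{-sn}$.
- **(B2)** A polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $e^{sn}$ on $\mathcal E_s$.

### 6.1 Proof of Lemma 1

For (i), it suffices to treat two homogeneous terms. Let their operators be $A$ and $A'$, with rows $a_j$ and $a_j'$. Their product has rows $a_j\otimes a_j'$. The $2\to\infty$ norm is the largest row norm, which settles $p=\infty$.

For $p=2$, write a tensor as $\Theta=\sum_i\theta_i\otimes e_i$, where $(e_i)$ is an orthonormal basis of the second factor. By Cauchy–Schwarz,
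$$\sum_j\langle a_j\otimes a_j',\Theta\rangle^2\le\sum_j\|a_j'\|^2\sum_i\langle a_j,\theta_i\rangle^2\le\|A'\|_{2\to\infty}^2\|A\|_{2\to2}^2\|\Theta\|^2.$$

For (ii), expand $A_k(x\oplus a)^{\otimes k}$ into $2^k$ terms. A term with $i$ factors of $x$ has the form $\langle A',x^{\otimes i}\rangle$ with $\|A'\|\le\|A_k\|$. The norms of these terms in $\mathcal H$ sum to at most $\sqrt2(1+\sqrt2)^k\|A_k\|\le2\cdot3^k\|A_k\|$. ∎

### 6.2 A Truncation Lemma

Fix $z_0\in(0,1]$. For a formal series $Y=\sum_nz^nY_n$ with polynomial coefficients, put $[Y]_p=\sum_nz_0^n[Y_n]_p$. Lemma 1(i) extends to such series by the Cauchy product. If $[Y]_p$ is finite, the series converges absolutely for $|z|\le z_0$ and $\|\xi\|\le3$, and evaluation respects sums and products.

**Lemma 5.** *Let $Y$ be scalar with $[Y]\le1/z_0$, and let $F=Y_0+\dots+Y_n$. Then $[F]\le z_0^{-n-1}$. Suppose also that $\|\xi\|\le3$, and that $\sum_kz^kY_k(\xi)$ extends to a holomorphic function $H$ with $|H|\le2$ on $\{|z|<Z\}$, where $Z\ge2$. Then*
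$$|F(\xi)-H(1)|\le2Z^{-n}.$$

*Proof.* The first claim follows from $[F]\le z_0^{-n}[Y]$. For the second, Cauchy's estimate gives $|Y_k(\xi)|\le2Z^{-k}$, and we sum over $k>n$. ∎

### 6.3 Proof of Lemma 2

**Deforming the activations.** Let $s=1/(4\kappa)$, and let $\phi$ be any activation in (1). The ellipse $2\mathcal E_s$ lies in the strip $\{|\operatorname{Im}t|<1/\kappa\}$, where $\phi(t)/t$ is holomorphic and bounded by one. By (B1),
$$\phi(t)=t\sum_{n\ge0}a_nT_n(t/2),\qquad |a_n|\le2e^{-sn},$$
where $T_n$ are the Chebyshev polynomials. By (B2), the expansion converges on $2\mathcal E_{s/2}$. Define
$$\phi(t;z)=t\sum_{n\ge0}z^{\lfloor n/D\rfloor}a_nT_n(t/2).$$

Our choice of $D$ gives $2^{1/D}\le e^{s/4}$ and $e^{-sD/4}\le s^2/(80L)$. For $t\in2\mathcal E_{s/2}$ and $|z|<2$, the series therefore converges uniformly, and
$$|\phi(t;z)-\phi(t)|\le4|t|\sum_{n\ge D}2^{n/D}e^{-sn/2}\le\frac{20|t|}{s}e^{-sD/4}\le\frac{s|t|}{4L}. \tag{5}$$
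The semi-axes of $2\mathcal E_{s/2}$ are at least $2$ and $s$. Its interior thus contains every point within distance $s/2$ of $[-1,1]$.

**Boundedness for $|z|<2$.** Fix $x$. Define $t^l(z)$, $h^l(z)$ and $g(z)$ by (1) with the deformed activations. We claim that they are holomorphic for $|z|<2$, and that
$$\|h^l(z)-h^l\|_p\le\frac{ls}{2L}.$$

This is clear for $l=0$. A real matrix has the same $2\to2$ and $\infty\to\infty$ norms over $\mathbb C$ as over $\mathbb R$, and $t^1(z)=t^1$. So the claim for $l-1$ gives $\|t^l(z)-t^l\|_p\le(l-1)s/(2L)$. Hence (5) applies to every coordinate, and $\|t^l(z)\|_p\le2$. Since the activations are $1$-Lipschitz on the strip,
$$\|h^l(z)-h^l\|_p\le\frac{(l-1)s}{2L}+2\cdot\frac{s}{4L}.$$
This proves the claim. It follows that $g(z)$ and all $t^l_j(z)$ are bounded by $2$. At $z=1$ they equal $g$ and $t^l_j$.

**The norm of the series.** Now read the same recursion as one between formal series in $z$, whose coefficients are polynomials on $E=\mathbb R^d$. Put
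$$\mu_l=8^{(2D)^l},\qquad z_0=1/\mu_L.$$
We show that $[h^l(z)]_p\le\mu_l/2$, starting from $[h^0]_2=3$.

Write $\mu=\mu_{l-1}$, so that $[t^l(z)]_p\le\mu/2$. By the Chebyshev recurrence, the absolute values of the coefficients of $T_n(t/2)$ sum to at most $2^n$. The numbers $a_n$ of the different neurons act as a diagonal matrix of norm at most $2$. By Lemma 1(i), the $n$th term of the activation has norm at most $z_0^{\lfloor n/D\rfloor}\mu^{n+1}$. Since $z_0\mu^D\le1/2$,
$$[h^l(z)]_p\le\sum_{k\ge0}2z_0^k\mu^{(k+1)D}\le4\mu^D\le\mu_l/2.$$
Consequently, the series of $g$ and of every $t^l_j$ have norm at most $1/z_0$.

Apply Lemma 5 with $Z=2$ and $n=\lceil\log_2(2/\varepsilon)\rceil$. The resulting polynomial $F$ has error at most $\varepsilon$ at every $x$ in the unit ball. Since $\log_2\mu_L=\alpha$, it satisfies $[F]\le\mu_L^{n+1}\le(8/\varepsilon)^\alpha$. Lemma 1(ii) completes the proof. ∎

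### 6.4 Proof of Lemma 3

Here $p=2$. We construct a deformation whose radius of holomorphy $Z$ can be made arbitrarily large while $z_0$ stays fixed. Fix a pool and a number $Z\ge2$, to be chosen in Step 4. Put
$$\delta=(9Z\kappa)^{-L},\qquad \gamma=\delta/9,\qquad A=2(8/\gamma)^\alpha,$$
$$r_0=\lceil A^2/\gamma^2\rceil,\qquad S=\lceil L/\gamma^2\rceil,\qquad r=Sr_0.$$

**Step 1: sparse estimates of the pre-activations.** Fix a neuron with pre-activation $t=t^l_j$. Lemma 2 gives $q$ with $\|q\|_{\mathcal H}\le A$ and $|q-t|\le\gamma$.

Start from $\hat q=0$. Whenever a pool point has $|q(x_i)-\hat q(x_i)|>\gamma$, add $\pm\gamma K(\cdot,x_i)$ to $\hat q$, with the sign of $q(x_i)-\hat q(x_i)$. Each update lowers $\|q-\hat q\|_{\mathcal H}^2$ by at least $\gamma^2$, so there are at most $r_0$ updates. We call the points used the landmarks of this neuron.

In the final sum, replace each $K(x,x_i)$ by $\lfloor rK(x,x_i)\rfloor/r$. The resulting function $\tilde t$ is within $3\gamma$ of $t$ on the pool. Set $v=\tilde t$ if $|\tilde t|>6\gamma$, and $v=0$ otherwise. We call the neuron *active* at $x$ if $v(x)\ne0$, which implies $|t(x)|>3\gamma$.

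In both cases $|t-v|\le\min\{\delta,|t|\}$. Thus at every pool point,
$$\|t^l-v^l\|_\infty\le\delta,\qquad \|t^l-v^l\|_2\le1,\qquad \|v^l\|_2\le2. \tag{6}$$
Since $\|t^l\|_2\le1$, at most $S$ neurons of the whole network are active at any pool point.

**Step 2: the estimates as additional inputs.** For $v\in[-2,2]$, define
$$e(v)=\big(v,\ s\mapsto|v-s|\,\mathbf 1\{s\text{ lies between }0\text{ and }v\}\big)\in\mathbb R\oplus L^2[-2,2].$$
Then $e(0)=0$ and $\|e(v)\|^2=v^2+|v|^3/3\le2v^2$. For any $c\in C^2[-2,2]$, Taylor's formula reads
$$c(v)=c(0)+\langle(c'(0),c''),e(v)\rangle. \tag{7}$$
For a pool point $x$, set
$$a(x)=\frac1{\sqrt{8L}}\bigoplus_{l,j}e(v^l_j(x)),\qquad \xi(x)=x\oplus a(x).$$
By (6), $\|a(x)\|\le1$. Let $E$ be the space containing $\xi(x)$. It has one orthogonal block for $x$ and one for each neuron.

Let $c^l_k$ be the vector with entries $\phi_{l,j}^{(k)}(v^l_j)/k!$. Cauchy's estimate gives
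$$|\phi_{l,j}^{(k)}|\le(k-1)!\,\kappa^{k-1}\quad\text{on }\mathbb R,\qquad k\ge1. \tag{8}$$
By (7), $c^l_k$ is an affine function of $\xi(x)$. Its rows act on different blocks, so its linear part has spectral norm at most $\sqrt{8L}\,(\kappa^k+2(k+1)\kappa^{k+1})$. Its constant part vanishes for $k=0$ and has entries bounded by $\kappa^{k-1}$ for $k\ge1$. The vector $v^l$ is also linear in $\xi(x)$, with spectral norm $\sqrt{8L}$. Hence, with $\Gamma=50\sqrt L\kappa^2$,
$$[v^l]_2\le\Gamma,\qquad [c^l_0]_2\le\Gamma,\qquad [c^l_k]_\infty\le\Gamma^k\quad(k\ge1). \tag{9}$$

**Step 3: the deformation.** Define $h^0(z)=x$, $g(z)=\langle u,h^L(z)\rangle$, and
$$\tau^l(z)=W_lh^{l-1}(z)-v^l,\qquad h^l(z)=c^l_0+\sum_{k\ge1}z^{k-1}\,\tau^l(z)^{\circ k}\circ c^l_k. \tag{10}$$
At $z=1$, this is the Taylor expansion of each activation around $v^l_j$. It reproduces the network on the pool because $\delta<1/\kappa$.

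Fix a pool point and put $\omega_l=(9Z\kappa)^{l-L}$. We claim that $h^l(z)$ is holomorphic for $|z|<Z$, with
$$\|h^l(z)-h^l\|_2\le\omega_l-\delta.$$
This holds for $l=0$. If it holds for $l-1$, then (6) gives $\|\tau^l(z)\|_\infty\le\omega_{l-1}$ and $\|\tau^l(z)\|_2\le2$.

Since $Z\kappa\omega_{l-1}\le1/9$, the series in (10) converges uniformly by (8). Its terms with $k\ge2$ have total norm at most
$$2\sum_{k\ge2}(Z\kappa\omega_{l-1})^{k-1}\le4Z\kappa\omega_{l-1}.$$
This bound holds both at $z$ and at $1$. The term with $k=1$ differs between these two points by at most $\omega_{l-1}-\delta$. Therefore
$$\|h^l(z)-h^l\|_2\le(1+8Z\kappa)\omega_{l-1}-\delta\le\omega_l-\delta.$$
This proves the claim, and shows that $|g(z)|\le2$ for $|z|<Z$.

**Step 4: truncation.** Read (10) as a recursion of formal series whose coefficients are polynomials on $E$. Set
$$m_0=3,\qquad m_l=\Gamma+2\Gamma(m_{l-1}+\Gamma),\qquad z_0=1/m_L.$$
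Then $z_0\Gamma(m_{l-1}+\Gamma)\le1/2$ for all $l\le L$. By induction, (9) and Lemma 1(i) give
$$[h^l(z)]_2\le\Gamma+\sum_{k\ge1}z_0^{k-1}\Gamma^k(m_{l-1}+\Gamma)^k\le m_l.$$

The number $m_L$ depends only on $\kappa$ and $L$, so we are free to choose $Z=m_L^{2/\eta}$. Apply Lemma 5 to $g(z)$ with $n=\lceil\ln N/\ln Z\rceil$. Multiply the resulting polynomial by $R$ and add $f(0)$. We obtain a polynomial $F$ on $E$ with
$$\max_i|F(\xi(x_i))-f(x_i)|\le\frac{2R}N,\qquad [F]\le2Rm_L^2N^{\eta/2}. \tag{11}$$

**Step 5: decomposition into cells.** Each $E^{\otimes k}$ is an orthogonal sum of tensor products of blocks. For a set $T$ of neurons, let $F_T$ retain those components of $F$ in which the neuron blocks that occur are exactly the blocks of $T$. Orthogonality in each degree and Minkowski's inequality give
$$F=\sum_TF_T,\qquad \sum_T[F_T]^2\le[F]^2.$$

Let $X_T$ be the set of pool indices at which all neurons of $T$ are active. Since $e(0)=0$, we have $F_T(\xi(x_i))=0$ for $i\notin X_T$. By Step 1, $X_T$ is empty unless $|T|\le S$, and
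$$\sum_T|X_T|\le2^S(N+1).$$

For nonempty $X_T$, collect the landmarks of the neurons in $T$ and pad the list to length $r$. These landmarks partition the pool into at most $(r+1)^r$ cells. On each cell, the estimates $v^l_j$ of the neurons in $T$ are constant. Hence $X_T$ is a union of such cells.

If $I$ is one of these cells and $i'\in I$, then $F_T(\xi(x_i))=F_T(x_i\oplus a(x_{i'}))$ for all $i\in I$. By Lemma 1(ii), the function $F_T(\cdot\oplus a(x_{i'}))$ has norm at most $2[F_T]$ in $\mathcal H$. Assign it to $I$, adding the contributions of different $T$ to the same cell. The resulting functions $q_I$ satisfy $\sum_{I\ni i}q_I(x_i)=F(\xi(x_i))$. By Cauchy–Schwarz,
$$\sum_I\|q_I\|_{\mathcal H}\sqrt{|I|}\le2(r+1)^r\sum_T[F_T]\sqrt{|X_T|}\le2(r+1)^r2^{S/2}[F]\sqrt{N+1}.$$
Neither $r$ nor $S$ depends on $N$, $d$ or the widths. Together with (11), this proves the lemma. ∎

### 6.5 Proofs of Theorems 1 and 2

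For Theorem 1, fix $f\in\mathcal N_p$ and apply Lemma 2 with accuracy $\varepsilon/(8R)$. After rescaling and adding $f(0)$, we find that $f$ is uniformly within $\varepsilon/8$ of a function of norm at most $4R(64R/\varepsilon)^\alpha$ in $\mathcal H$. So $f$ is $(0,U,\varepsilon/8)$-representable with $U=6R(64R/\varepsilon)^\alpha$.

We have $U/\varepsilon\le(64R/\varepsilon)^{\alpha+1}$ and $3\alpha\ge\frac52(\alpha+1)$. Thus, for $N\ge(CR/\varepsilon)^{3\alpha}$ and a large enough absolute constant $C$, the last two terms in Lemma 4 sum to at most $\varepsilon/2$. Taking the infimum over $f$ proves the theorem.

For Theorem 2, insert Lemma 3 into Lemma 4. Since $\ln M=O(\ln(N+1))$, the excess risk is
$$O\big(N^{-1/2+\eta/2}\sqrt{\ln(N+1)}\big)=O(N^{-1/2+\eta}).$$
Both running times follow from Section 5. ∎

### 6.6 Proof of Theorem 3

**1 implies 2.** We use unlabeled inputs as features, following [3]. Take a network whose risk is within $\varepsilon$ of the infimum. By Lemma 2, it is uniformly within $\varepsilon$ of some $q$ with $\|q\|_{\mathcal H}\le A=\mathrm{poly}(1/\varepsilon)$.

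Draw $n=\lceil2A^2/\varepsilon^2\rceil$ unlabeled inputs. Let $V_t$ be the span of $K(\cdot,x_1),\dots,K(\cdot,x_t)$, and let $q_t$ be the component of $q$ orthogonal to $V_t$. Since $K\le1$,
$$\|q_{t+1}\|_{\mathcal H}^2\le\|q_t-q_t(x_{t+1})K(\cdot,x_{t+1})\|_{\mathcal H}^2\le\|q_t\|_{\mathcal H}^2-q_t(x_{t+1})^2.$$
Summing over $t$ shows that $\mathbb E\,q_t(x)^2\le A^2/n$ for some $t<n$, where $x$ is a fresh input. By Markov's inequality, with probability at least $1/2$ the ball of radius $A$ in $V_n$ contains a function within $\varepsilon$ of $q$ in $L^2$.

Minimize the expected loss $\ell$ over this ball by projected gradient descent. In an orthonormal basis of $V_n$, each gradient coordinate is four times a statistical query. Tolerance $\nu$ therefore gives gradient error at most $4\nu\sqrt n$. For $\nu\le n^{-1/2}$, the average of $T$ iterates has suboptimality $O(A/\sqrt T+A\nu\sqrt n)$.

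Polynomial values of $T$ and $1/\nu$ make this at most $\varepsilon$. By (4), the clipped output has excess risk $O(\varepsilon)$. Rescaling $\varepsilon$ gives statement 2.

**2 implies 3.** The neurons belong to $\mathcal N_p(\sigma,1,1)$, and the learner may be improper.

**3 implies 1.** Let $\sigma$ be $\lambda$-Lipschitz with $\lambda\ge1$, and let $c$ be the exponent of the learner. Put $m=\lceil32^{3c}\rceil$. Write
$$\Delta_h^k\sigma(t)=\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(t+jh).$$
We first show that
$$|\Delta_h^k\sigma(t)|\le2\lambda m\,8^{-k}\qquad\text{for all }k\ge1,\ t\in\mathbb R,\ 0\le h\le\frac2{km}. \tag{12}$$

Let $d=km^2$ and $x=s/\sqrt d$, where $s$ is uniform on $\{\pm1\}^d$. For a set $J$ of $k$ coordinates, let $y=\chi_J(s)=\prod_{i\in J}s_i$. Take
$$w=\tfrac12h\sqrt d\,\mathbf 1_J,\qquad b=t+kh/2.$$
Then $\|w\|_2\le1$. The function $\psi(x)=\sigma(\langle w,x\rangle+b)-\sigma(b)$ is bounded by $\lambda$, and
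$$\gamma:=\mathbb E[y\psi(x)]=2^{-k}\Delta_h^k\sigma(t).$$

We may assume $\gamma\ne0$. The neuron $(\gamma/\lambda^2)\psi$ has risk at most $1-\gamma^2/\lambda^2$. Run the learner with $\varepsilon=\gamma^2/(2\lambda^2)\le1/2$. When it succeeds, its clipped output has risk at most $1-\varepsilon$, and so has correlation at least $\varepsilon/2$ with $\chi_J$.

Fix the learner's random choices and unlabeled inputs, whose law does not depend on $J$. Write each query as $Q_0(x)+yQ_1(x)$, where $|Q_1|\le1$. Let the oracle answer $\mathbb EQ_0$ whenever that answer is valid.

Consider the run in which every answer is $\mathbb EQ_0$. By Parseval's identity, each answer is invalid for at most $\nu^{-2}$ sets $J$, where $\nu=(d/\varepsilon)^{-c}$. The clipped output of this run has correlation at least $\varepsilon/2$ with at most $4/\varepsilon^2$ parities. For all remaining $J$, the learner follows this run and fails. Averaging over its randomness gives
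$$\frac12m^{2k}\le\frac12\binom dk\le(d/\varepsilon)^{3c}+\frac4{\varepsilon^2}\le5(d/\varepsilon)^{3c}.$$
Hence $\varepsilon\le3km^2m^{-2k/(3c)}$, and
$$|\Delta_h^k\sigma(t)|=2^k\lambda\sqrt{2\varepsilon}\le\lambda m\sqrt{6k}\,16^{-k}\le2\lambda m\,8^{-k}.$$
This proves (12).

We now use Whitney's theorem with Sendov's constant [21]. It states that for any continuous $\sigma$ on a compact interval $X$ and any $k\ge1$, there is a polynomial $P_k$ of degree less than $k$ with
$$\sup_X|\sigma-P_k|\le6\sup\{|\Delta_h^k\sigma(t)|:h\ge0,\ t,\,t+kh\in X\}.$$

Take $X=[t_0-1/m,t_0+1/m]$ for any real $t_0$. By (12), $P_k\to\sigma$ on $X$, and $|P_{k+1}-P_k|\le24\lambda m\,8^{-k}$ there. The ellipse $\mathcal E_{\ln4}$ contains the unit disc. So (B2), after rescaling, gives
$$|P_{k+1}(\zeta)-P_k(\zeta)|\le24\lambda m\,2^{-k}\qquad\text{for }|\zeta-t_0|<1/m.$$

The polynomials therefore converge on this disc to a holomorphic extension of $\sigma$. This extension differs from the constant $P_1$ by at most $24\lambda m$. By Cauchy's estimate, its derivative is at most $48\lambda m^2$ on the disc of half the radius. Extensions with different centers agree on overlaps by the identity theorem. Thus $\sigma$ is strip-analytic with $\rho=1/(2m)$. ∎

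## 7 Conclusion

At fixed depth and norm bound, networks with strip-analytic activations are agnostically learnable in polynomial time, whatever their widths. Under spectral bounds, this is compatible with a statistical rate arbitrarily close to the optimal one. For statistical query algorithms, no other Lipschitz activation is polynomially learnable.

Three questions remain open: the best dependence of the exponents on $L$ and $B$, whether the factor $N^\eta$ can be removed in polynomial time, and whether the converse extends to all efficient algorithms under a standard hardness assumption.
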